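\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\RA}{\mathcal{RA}(\mathcal{T},\mathcal{C})}

\title{Infinite-Horizon Reach-Avoid Sets via a Single Greedy
Disturbance: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Li, Lee,
Sojoudi, and Tomlin: the \emph{reach-avoid set} of an
infinite-horizon zero-sum game is the set on which a discounted value
function is positive. The difficulty is that a payoff which is
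positive against every disturbance strategy might have infimum zero.
We rule this out by playing against one greedy disturbance and
reading the winning trajectory backward. The argument needs one
algebraic identity and no topology on the strategies. The same
identity gives the contracting Bellman equation, from which Lipschitz
continuity follows. Finally, we show by example that the original
statement must exclude the discount factor zero, and that it cannot
do without the one-step minimum that its notation presupposes.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A safety-critical controller often has to bring a system to a target,
without breaking a constraint on the way, whatever a disturbance
does. The initial states from which this can be done form the
\emph{reach-avoid set}. Hamilton-Jacobi (HJ) methods describe this
set by the sign of a value function \cite{margellos,fisac}. Their
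guarantees therefore rest on a \emph{level-set theorem}, which says
that the sign identifies the winner of the game.

For infinite horizons, a discount factor makes the Bellman backup a
contraction. The backup in \cite{hsu}, designed for a single player,
recovers the reach-avoid set as the discount factor tends to one. Li,
Lee, Sojoudi, and Tomlin \cite{li22} discount the payoff of the
two-player game itself. Their main theorem is that the resulting
value function recovers the set exactly at a fixed discount factor.
They also show that it is the fixed point of a contraction and give a
condition for Lipschitz continuity. This function has since been used
for certified learning \cite{li24} and for sound grid
approximations \cite{tabbara}, and it has been carried over to
continuous time \cite{ligong}.

However, the existing arguments for such theorems have two
limitations. First, the short ones leave out the main step. A state
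in the reach-avoid set has a positive payoff against each disturbance
strategy, and one must show that the infimum of these payoffs is
still positive. The proof of \cite[Thm.~1]{li22} starts from a margin
and a horizon common to all strategies, which the definition of the
set does not supply. In \cite[Sec.~IV]{li24}, the extrema over entire
feedback policies are taken to be attained. The proof of
\cite[Prop.~1]{ligong} carries a strict inequality through a supremum
over strategies without further argument.

Second, the treatments that do address this step use topology on the
space of strategies. Hirsch, McEneaney, Fisac, Tomlin, and Herbert
\cite{hirsch} correct the finite-horizon level-set theorems in
continuous time, using Filippov's lemma, compactness of trajectory
sets, and Tychonoff's theorem; see also \cite{platzer}. That method
can be adapted to discrete time, where it becomes shorter. It still
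needs the compactness of an infinite product and the semicontinuity
of the payoff on that product.

In this paper, we prove the missing step by induction along one
finite trajectory. We make three contributions. We first prove the
level-set theorem of \cite{li22} from a single identity for the first
step of the game. We then obtain the Bellman equation and Lipschitz
continuity from that same identity, so the level-set theorem needs no
lemma of its own. Finally, we give two examples that show how the
original statement has to be read.

Unlike the compactness method, our proof never searches the space of
strategies for a minimizer, and it invokes no outside theorem. Its
ingredients have well-known origins. The greedy disturbance is
defined in \cite{li22}, where it serves to extract policies after the
theorems have been stated. Using it to keep the state out of the
winning region is the \emph{trap} argument for games on graphs
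\cite{zielonka}. Splitting a strategy at an intermediate time is the
usual route to dynamic programming for games \cite{evans}. The
contraction estimate \cite{denardo} and the propagation of Lipschitz
constants through value iteration \cite{hinderer} are also standard.
What we add is their arrangement into a short and complete proof for
this value function.

Section~\ref{sec:problem} sets up the game, and
Section~\ref{sec:main} states the theorems, which are proved in the
Appendix. Section~\ref{sec:examples} contains the examples, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

We work in the setting of \cite{li22}. From an initial state
$x_0=x\in\R^n$, the system moves by
\begin{equation}\label{eq:dynamics}
x_{t+1}=f(x_t,u_t,d_t),\qquad t=0,1,\dots
\end{equation}
The control $u_t$ and the disturbance $d_t$ lie in nonempty compact
sets $\cU\subseteq\R^m$ and $\cD\subseteq\R^\ell$, and each map
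$f(\cdot,u,d)$ is $L_f$-Lipschitz. Two bounded functions
$r,c:\R^n\to\R$, with Lipschitz constants $L_r$ and $L_c$, define the
\emph{target set} $\cT=\{r>0\}$ and the \emph{constraint set}
$\cC=\{c>0\}$. At every step the disturbance sees the control before
it acts.

\begin{definition}[Non-anticipative strategy]\label{def:strategy}
A map $\phi$ from control sequences $\bu=(u_0,u_1,\dots)$ to
disturbance sequences $(d_0,d_1,\dots)$ is non-anticipative if each
$d_t$ depends only on $u_0,\dots,u_t$. The set of these maps is
written $\Phi$.
\end{definition}

A triple $(x,\bu,\phi)$ determines a trajectory through
\eqref{eq:dynamics}. Call the trajectory \emph{winning} if, for some
$T\ge0$, we have $x_0,\dots,x_T\in\cC$ and $x_T\in\cT$. The
\emph{reach-avoid set} $\RA$ consists of the states $x$ such that,
for every $\phi\in\Phi$, some $\bu$ gives a winning trajectory.

For a discount factor $\gamma\in[0,1)$, with $\gamma^0=1$, put
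\begin{equation}\label{eq:payoff}
g_t(x,\bu,\phi):=\min\Big\{\gamma^t r(x_t),
\min_{0\le\tau\le t}\gamma^\tau c(x_\tau)\Big\}.
\end{equation}
The best payoff against $\phi$ and the \emph{value function} of
\cite{li22} are
\begin{equation}\label{eq:value}
\begin{aligned}
W(x,\phi)&:=\sup_{\bu}\,\sup_{t\ge0}\,g_t(x,\bu,\phi),\\
V(x)&:=\inf_{\phi\in\Phi}W(x,\phi).
\end{aligned}
\end{equation}
Both are bounded, because $r$ and $c$ are. Here and in
\eqref{eq:backup} we use suprema and infima, which agree with the
maxima and minima written in \cite{li22} whenever those exist.

\begin{problem}[Level-set characterization]\label{prob:main}
Show that $x\in\RA$ if and only if $V(x)>0$.
\end{problem}

\section{A Greedy-Disturbance Argument for Infinite-Horizon
Reach-Avoid Games}
\label{sec:main}

In this section, we solve Problem~\ref{prob:main} and then turn to
the Bellman equation and the continuity of $V$. The three theorems
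are numbered as in \cite{li22}. Define
\begin{equation}\label{eq:h}
\begin{aligned}
h_x(z)&:=\min\big\{c(x),\max\{r(x),\gamma z\}\big\},\\
Q(x,u,d)&:=h_x\big(V(f(x,u,d))\big).
\end{aligned}
\end{equation}
The function $h_x:\R\to\R$ is nondecreasing and $\gamma$-Lipschitz,
and $Q$ is the Q function of \cite{li22}. That paper takes the
following for granted.

\begin{assumption}\label{as:min}
For every $x$ and $u$, the function $Q(x,u,\cdot)$ has a minimizer
$d^*(x,u)\in\cD$.
\end{assumption}

Indeed, \cite{li22} defines the worst-case disturbance as
$\arg\min_d Q(x,u,d)$. Its Bellman equation also contains
$\min_d V(f(x,u,d))$, and any minimizer there minimizes $Q$.
Remark~\ref{rem:automatic} shows that the assumption holds
automatically when $\cD$ is finite or $f$ is continuous in $d$.

\begin{theorem}\label{thm:level}
For every $\gamma\in(0,1)$, under Assumption~\ref{as:min},
\[
\{x\in\R^n:V(x)>0\}=\RA.
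\]
\end{theorem}

The idea is as follows. From a state in $\RA$ the control can beat
every strategy, so it can beat the greedy one, $d_t=d^*(x_t,u_t)$.
Along that trajectory $V(x_t)\ge h_{x_t}(V(x_{t+1}))$. This makes $V$
positive when the target is reached, and it passes positivity back,
one step at a time, to the initial state.

\begin{remark}
The common margin and horizon from which the proof in \cite{li22}
starts are consequences of Theorem~\ref{thm:level}. If $x\in\RA$,
then for every $\phi$ there are $\bu$ and $t$ with
$g_t(x,\bu,\phi)>V(x)/2>0$. Hence $\gamma^t\|r\|_\infty>V(x)/2$,
which bounds $t$ independently of $\phi$.
\end{remark}

The next two results do not use Assumption~\ref{as:min}. For a
bounded function $U:\R^n\to\R$, the \emph{Bellman backup} is
\begin{equation}\label{eq:backup}
B[U](x):=h_x\Big(\sup_{u\in\cU}\inf_{d\in\cD}U(f(x,u,d))\Big).
\end{equation}

\begin{theorem}\label{thm:bellman}
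Let $\gamma\in[0,1)$. Any bounded functions $U_1,U_2$ satisfy
$\|B[U_1]-B[U_2]\|_\infty\le\gamma\|U_1-U_2\|_\infty$, and $V$ is the
only bounded fixed point of $B$.
\end{theorem}

In particular, the \emph{value iteration} $V^{(k+1)}:=B[V^{(k)}]$
converges uniformly to $V$ from any bounded $V^{(0)}$, since
$\|V^{(k)}-V\|_\infty\le\gamma^k\|V^{(0)}-V\|_\infty$. The regularity
of $V$ can therefore be read off from the iterates.

\begin{theorem}[Lipschitz continuity]\label{thm:lipschitz}
For every $\gamma\in[0,1)$, the function $V$ is continuous. If
$\gamma L_f\le1$, then it is $L$-Lipschitz with $L:=\max\{L_r,L_c\}$.
\end{theorem}

This includes the case $\gamma L_f<1$ treated in \cite{li22,li24},
and its proof needs no comparison of two trajectories.

\begin{remark}\label{rem:automatic}
Since $V$ is continuous, Assumption~\ref{as:min} holds whenever each
successor set $f(x,u,\cD)$ is compact. This is so if $\cD$ is finite,
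as in all the experiments of \cite{li22}, and more generally if $f$
is continuous in $d$. For these systems Theorem~\ref{thm:level} holds
for every $\gamma\in(0,1)$ with no further condition.
\end{remark}

\section{Examples}
\label{sec:examples}

Theorem~1 of \cite{li22} is printed for $\gamma\in[0,1)$ and does not
list Assumption~\ref{as:min}. In this section, we show that neither
difference from our statement can simply be removed. Both examples
have $n=1$, $\cU=\{0\}$, $c\equiv1$, $r(x)=\tanh x$, and
\[
f(x,u,d)=\begin{cases}d,&d>0,\\ 1,&d=0,\end{cases}
\]
with a compact set $\cD\subseteq[0,1]$. All the hypotheses of
Section~\ref{sec:problem} hold. Every trajectory is in
$\cT=(0,\infty)$ at time $1$, so $\RA=\R$.

\subsection{1D Example with Zero Discount Factor}

Let $\cD=\{0\}$ and $\gamma=0$. Assumption~\ref{as:min} holds. From
$x=0$, however, every $g_t$ equals zero, so $V(0)=0$ although
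$0\in\RA$. In fact, when $\gamma=0$, Theorem~\ref{thm:bellman} gives
$\{V>0\}=\cT\cap\cC$ for any dynamics.

\subsection{1D Example without a Worst-Case Disturbance}

Let $\cD=[0,1]$ and $\gamma\in(0,1)$. The strategy $\phi$ that always
plays $\delta\in(0,1]$ has $W(0,\phi)=\gamma\tanh\delta$. Letting
$\delta\downarrow0$ gives $V(0)\le0$, although $0\in\RA$. Thus
Theorem~\ref{thm:level} is false without Assumption~\ref{as:min}. In
particular, it cannot be proved merely by comparing signs in the
definitions.

\section{Conclusion}
\label{sec:conclusion}

In this paper, we derived three properties of the value function of
\cite{li22} from one identity: 1) it is positive exactly on the
reach-avoid set; 2) it is the unique bounded fixed point of a
contraction; and 3) it is continuous, and Lipschitz when
$\gamma L_f\le1$. The first property concerns all disturbance
strategies, but it is settled by a single trajectory against the
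greedy one.

\section*{Appendix}

Write $(u,\bu)$ for the control $u$ followed by the sequence $\bu$.
By Definition~\ref{def:strategy}, to specify $\phi\in\Phi$ is to
choose, independently for each first control $u\in\cU$, a reply
$d^u\in\cD$ and a continuation $\phi^u\in\Phi$:
\begin{equation}\label{eq:split}
\phi(u,\bu)=\big(d^u,\phi^u(\bu)\big).
\end{equation}

\begin{lemma}\label{lem:step}
For all $x\in\R^n$ and $\phi\in\Phi$,
\[
W(x,\phi)=h_x\Big(\sup_{u\in\cU}W\big(f(x,u,d^u),\phi^u\big)\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:payoff}, we have $g_0=\min\{c(x),r(x)\}$ and, for
$t\ge0$,
\begin{multline*}
g_{t+1}\big(x,(u,\bu),\phi\big)\\
=\min\big\{c(x),\,\gamma\,g_t\big(f(x,u,d^u),\bu,\phi^u\big)\big\}.
\end{multline*}
Take the supremum of all these terms, and note that
$\min\{c(x),\cdot\}$ commutes with suprema.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
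Since $\gamma>0$, a trajectory is winning exactly when some $g_t$ is
positive. Hence $V(x)>0$ implies $x\in\RA$.

Conversely, let $x\in\RA$. The rule $d_t=d^*(x_t,u_t)$, started at
$x_0=x$, is non-anticipative, so some control sequence wins against
it, with $x_0,\dots,x_T\in\cC$ and $x_T\in\cT$. For every $t$ and
every $\phi\in\Phi$, Lemma~\ref{lem:step}, the bound $W\ge V$, and
the choice of $d_t$ give
\[
W(x_t,\phi)\ge Q(x_t,u_t,d^{u_t})\ge Q(x_t,u_t,d_t).
\]
Taking the infimum over $\phi$, we obtain
\[
V(x_t)\ge\min\big\{c(x_t),\max\{r(x_t),\gamma V(x_{t+1})\}\big\}.
\]
As $c(x_0),\dots,c(x_T)$ and $r(x_T)$ are positive, this shows in
turn that $V(x_T),V(x_{T-1}),\dots,V(x_0)$ are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bellman}]
For a bounded function $F$ and independent choices $a^u$, one for
each $u$,
\[
\inf_{(a^u)}\sup_u F(u,a^u)=\sup_u\inf_a F(u,a).
\]
Here ``$\ge$'' is immediate, and ``$\le$'' follows by choosing every
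$a^u$ with $F(u,a^u)\le\inf_aF(u,a)+\varepsilon$ and letting
$\varepsilon\downarrow0$. Now take the infimum over $\phi$ in
Lemma~\ref{lem:step}, with $a^u=(d^u,\phi^u)$ as in \eqref{eq:split}.
Since $h_x$ is continuous and nondecreasing, it commutes with this
infimum, and
\[
V(x)=h_x\Big(\sup_u\inf_{d}\inf_{\psi\in\Phi}
W\big(f(x,u,d),\psi\big)\Big)=B[V](x).
\]

A supremum or an infimum changes by at most $\eta$ if each of its
entries does. As $h_x$ is $\gamma$-Lipschitz, this gives the
contraction estimate. Any bounded fixed point $U$ then satisfies
$\|U-V\|_\infty\le\gamma\|U-V\|_\infty$, so $U=V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
Suprema and infima preserve a common Lipschitz constant. Hence, if $U$
is bounded and $K$-Lipschitz, then $B[U]$ is
$\max\{L,\gamma L_fK\}$-Lipschitz. Starting from $V^{(0)}=0$, every
iterate $V^{(k)}$ is therefore Lipschitz, with constant $L$ if
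$\gamma L_f\le1$. Both claims follow because $V^{(k)}\to V$
uniformly.
\end{proof}

\end{document}
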